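\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{\textbf{Elapsed time networks with Hebbian learning: convergence for strong interconnections when inhibition shifts the recovery curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spatially extended elapsed time model with learning of Salort and Torres, for which convergence to equilibrium is known under weak interconnections. We remove this restriction for the Hebbian rule and inhibitory firing rates $\varphi(s-\kappa S)$, with $\varphi$ bounded and non-decreasing. For every connectivity parameter, every stationary input and every positive semidefinite initial kernel, the solution converges exponentially, uniformly in space, to the unique stationary state. The function $\varphi$ may be discontinuous if the initial density is bounded, and is otherwise assumed Lipschitz. The result persists under small perturbations of the learning rule and of a Lipschitz rate. For the unperturbed model with a symmetric initial kernel, we also justify the slow learning limit on the whole time axis, with error $O(\sqrt\varepsilon)$. Finally, we construct a smooth inhibitory rate for which the Hebbian system has a travelling wave. The conjecture that inhibition alone forces convergence is therefore false.
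\end{abstract}

\section{Introduction}
The elapsed time equation describes a population of neurons through the time since their last discharge. For one homogeneous population, relaxation to equilibrium was first proved in perturbative regimes, see Pakdaman et al.\ \cite{PPS}, Mischler et al.\ \cite{MQW} and Ca\~nizo and Yolda\c{s} \cite{CY}. Strong inhibition was treated by Torres et al.\ \cite{TCPS} for a fixed refractory period. Perthame et al.\ \cite{PRS} then treated general non-degenerate inhibitory rates, by means of an $L^1$ non-expansion property. These two works concern a single population which feels its own activity instantaneously. For delayed feedback, see also C\'aceres et al.\ \cite{CCT1,CCT2}.

Less is known when populations interact in space. Pattern formation in a field of renewal neurons is studied in \cite{DT}. Salort and Torres \cite{ST} let the connections evolve by a learning rule, which leads to the system
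\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t n+\partial_s n+p(s,S(t,x))n=0, & t>0,\ s>0,\ x\in\Omega,\\[3pt]
N(t,x):=n(t,0,x)=\int_0^\infty p(s,S(t,x))\,n\,ds, & t>0,\ x\in\Omega,\\[3pt]
S(t,x)=\int_\Omega w(t,x,y)N(t,y)\,dy+I(x), & t>0,\ x\in\Omega,\\[3pt]
\partial_t w=-w+\gamma G(N(t,x),N(t,y)), & t>0,\ x,y\in\Omega,\\[3pt]
n(0)=n_0,\quad w(0)=w_0.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$ is a bounded domain and $n$ is the density of neurons with elapsed time $s$ and position $x$. The functions $N$, $S$ and $w$ are the activity, the stimulation and the connectivity kernel. The system is inhibitory if the firing rate $p$ is non-increasing in $S$, and the Hebbian rule is $G(N_1,N_2)=N_1N_2$. We always assume
\begin{equation}\label{data}
I\in\C_b(\Omega),\quad w_0\in\C_b(\Omega^2),\quad 0\le n_0\in\C_b(\Omega,L^1_s),\quad g(x):=\int_0^\infty n_0\,ds,\quad \int_\Omega g=1.
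\end{equation}

The main result of \cite{ST}, Theorem 7 there, is exponential convergence to equilibrium when $\gamma$ and $\|\partial_Sp\|_\infty$ are small. We know of no convergence result for \eqref{sys} outside this regime. On the basis of simulations with $p=\one_{\{s>S\}}$, three conjectures are made in \cite[Section 6]{ST} which concern us here: inhibitory systems always converge; solutions become spatially homogeneous when $g$ and $I$ are constant; and the slow learning limit holds for strong inhibition.

\medskip\noindent\textbf{Results.} Our reference model has the Hebbian rule and the rate $p=\varphi(s-\kappa S)$ with $\varphi$ non-decreasing, so that stimulation delays the recovery of a neuron by $\kappa S$. Under the hypotheses listed below, we prove the following.
\begin{itemize}
\item The exponential convergence of \cite{ST} holds for the reference model with \emph{arbitrary} $\kappa,\gamma>0$, and for small perturbations of it (Theorem \ref{main}). This proves the first two conjectures for these models. It covers the Hebbian simulations of \cite{ST}, where $\gamma=1,15,35$.
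\item For the reference model with $w_0$ symmetric and positive semidefinite, the slow learning limit holds for arbitrary $\kappa,\gamma>0$, globally in time and with a rate (Theorem \ref{slow}).
\item For general inhibitory rates the first two conjectures are false (Theorem \ref{wave}). In particular, the convergence theorem of \cite{PRS} does not extend to \eqref{sys}.
\end{itemize}

\noindent\textbf{Hypotheses.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the scalar product and norm of $L^2(\Omega)$ or $L^2(\Omega^2)$, and $\|\cdot\|_1$ for the norm of $L^1_s$. Kernels are identified with integral operators, and $(f\otimes f)(x,y)=f(x)f(y)$. We assume $0\le p\le p_\infty$, so that $N\le p_\infty g\le N_\infty:=p_\infty\|g\|_\infty$.

Fix two numbers $\kappa,\gamma_0$ which are either both positive, of any size, or both zero. Set
\[
H(N_1,N_2):=\gamma G(N_1,N_2)-\gamma_0N_1N_2,\qquad \theta_G:=\|H\|_{W^{1,\infty}((0,N_\infty)^2)}.
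\]
Fix $W\ge\gamma_0N_\infty^2+1$. The stimulation will stay in the interval $J:=\{|S|\le\|I\|_\infty+Wp_\infty\}$, and the remaining conditions on $p$ are required only for $S\in J$. As in \cite{ST}, we assume
\begin{equation}\label{lb}
p(s,S)\ge p_*\one_{\{s>s_*\}}\qquad\text{for some }p_*,s_*>0.
\end{equation}
We treat two cases at once. In both, $B$ and $\Lambda$ are positive constants.
\begin{itemize}
\item[(A)] $p=\varphi(s-\kappa S)$ with $\varphi\colon\R\to[0,p_\infty]$ non-decreasing, $n_0\le B$, $N_\infty\le B$ and $\kappa p_\infty B\le\Lambda$. We set $X:=L^1_s\cap L^\infty_s$ and $\theta:=\theta_G$.
\item[(B)] $p$ is Lipschitz, $\|\nabla p\|_\infty\le B$ and $\|g\|_\infty\|\partial_Sp\|_\infty\le\Lambda$. We set $X:=L^1_s$ and
\[
\theta:=\theta_G+\|(\partial_Sp)_+\|_\infty+\|\partial_Sp+\kappa\partial_sp\|_\infty .
\]
\end{itemize}
The number $\theta$ measures the distance to the reference model. It vanishes for that model whatever $\kappa$ and $\gamma=\gamma_0$ are. For the initial kernel we assume that, for some $\beta>0$ with $\beta\Lambda<1$,
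\begin{equation}\label{ker}
\|w_0\|_\infty\le W,\qquad \langle w_0f,f\rangle\ge-\beta\|f\|_2^2\quad\text{for all }f\in L^2(\Omega).
\end{equation}
This allows all positive semidefinite kernels, such as the Gaussian used in \cite{ST}. In case (B) it also allows all kernels that satisfy the well-posedness condition of \cite[Theorem 1]{ST}. Symmetry is not required.

The \emph{structural constants} are $p_*,p_\infty,s_*,\kappa,\gamma_0,B,\Lambda,W,\beta,|\Omega|,\|g\|_\infty$ and $\|I\|_\infty$. The positive constants $c,C,\lambda_0,\lambda,\theta_0$ depend only on them, and $O(f)$ denotes a quantity bounded by $C|f|$. In Sections \ref{wp}--\ref{conv} we assume \eqref{data}--\eqref{ker}, one of (A) and (B), and $\theta\le\theta_0$. The threshold $\theta_0\le\min\{1,\beta/(2|\Omega|)\}$ is decreased finitely many times.

\medskip\noindent\textbf{Method.} We take the entropy of the density relative to the stationary profile of the \emph{current} stimulation. For the reference model, the motion of this profile produces a multiple of $(N-N^*)\partial_tS$, up to a total derivative. After integration in $x$, the Hebbian rule turns this term into a total derivative plus a dissipation.

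Relative entropies for renewal equations go back to \cite{MMP}. The energy of the kernel is modelled on that of Dong and Hopfield \cite{DH} for rate networks, see also \cite{GFB}. The cancellation between the two parts is of the type studied by Angeli \cite{An} in control theory. We also use the Doeblin bound of \cite{CY} and the integral criterion for exponential decay of Datko \cite{Da}.

Sections \ref{wp} and \ref{stat} deal with well-posedness and stationary states. The main theorem is proved in Section \ref{conv}. Section \ref{sl} is devoted to slow learning and Section \ref{tw} to the counterexample.

\section{Well-posedness for strong interconnections}\label{wp}
\subsection{The linear problem}
For $S\in J$ define
\[
R(s,S):=\int_0^sp(\sigma,S)\,d\sigma,\qquad F(S):=\Big(\int_0^\infty e^{-R(s,S)}ds\Big)^{-1},\qquad \mu_S:=g\,F(S)\,e^{-R(\cdot,S)}.
\]
Thus $\mu_S$ is the stationary profile of mass $g$, and its activity is $gF(S)$. In both cases we have, for every $s$ and almost every $S$,
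\begin{equation}\label{dR}
\partial_SR=-\kappa p(s,S)+\kappa p(0,S)+\Theta(s,S),\qquad|\Theta|\le\theta s,\qquad \partial_SR\le\theta s.
\end{equation}
Indeed $\Theta=0$ in case (A), and $\Theta=\int_0^s(\partial_Sp+\kappa\partial_sp)$ in case (B). Since $e^{-p_\infty s}\le e^{-R}\le Ce^{-p_*s}$ and $F'=F^2\int\partial_SR\,e^{-R}ds$, we get
\begin{equation}\label{F}
c\le F\le p_\infty,\qquad -C\le F'\le C\theta,\qquad\|\mu_{S_1}-\mu_{S_2}\|_1\le C|S_1-S_2|.
\end{equation}
Let $f\ge0$ satisfy $\|f\|_1\le\|g\|_\infty$, and also $f\le B$ in case (A). Writing $p_i=p(\cdot,S_i)$, we have
\begin{equation}\label{lip}
\int|p_1-p_2|f\,ds\le\Lambda|S_1-S_2|,\qquad \int(p_1-p_2)f\,ds=-a(S_1-S_2)\quad\text{with }a\in[-C\theta,\Lambda].
\end{equation}
In case (A) this follows from $\int_\R|\varphi(\sigma+h)-\varphi(\sigma)|d\sigma\le p_\infty|h|$.

The \emph{linear problem} consists of the first two lines of \eqref{sys}, with a given continuous function $S$ taking values in $J$. It has a unique solution $n\in\C_b([0,\infty)\times\Omega,L^1_s)$, given by the method of characteristics, and it preserves sign and mass. This is \cite[Lemma 1]{ST}, whose contraction argument also applies in case (A). The bound $n\le B$ of case (A) is preserved, because $n$ decreases along characteristics and $N\le B$. By Duhamel's formula and \eqref{lip}, two solutions satisfy, at each $x$,
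\begin{equation}\label{duh}
\|n_1(t)-n_2(t)\|_1\le\|n_1(0)-n_2(0)\|_1+2\Lambda\int_0^t|S_1-S_2|\,d\tau.
\end{equation}
The argument of \cite{CY} for the next lemma does not need $S$ to be constant.

\begin{lem}\label{doeblin}
Fix $x$. A solution $r$ of the linear problem with zero mass satisfies $\|r(t)\|_1\le Ce^{-\lambda_0t}\|r(0)\|_1$.
\end{lem}
\begin{proof}
A non-negative solution of mass one has $N(t)\ge p_*\int_t^\infty n\,ds\ge p_*e^{-p_\infty t}$ for $t\ge s_*$. Hence $n(2s_*,s)\ge p_*e^{-2p_\infty s_*}$ for $s<s_*$. Applying this to the positive and negative parts of $r(0)$ gives $\|r(2s_*)\|_1\le(1-s_*p_*e^{-2p_\infty s_*})\|r(0)\|_1$. We conclude by iteration, since $\|r(t)\|_1$ is non-increasing.
\end{proof}

\subsection{The non-linear problem}
Let $\K$ be the set of pairs $(n,w)$ which satisfy the conditions imposed on $(n_0,w_0)$, with the same $g,B,W$ and $\beta$.

\begin{thm}[Well-posedness]\label{thwp}
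System \eqref{sys} has a unique global solution with $n\in\C_b([0,\infty)\times\Omega,L^1_s)$ and $N,S,w$ bounded and continuous. Moreover $(n(t),w(t))\in\K$ for all $t\ge0$.
\end{thm}

The following lemma takes the place of the smallness of the kernel throughout the paper.

\begin{lem}\label{mono}
Let $\A$ be a bounded operator on $L^2(\Omega)$ with $\langle\A f,f\rangle\ge-b\|f\|_2^2$, where $b\ge0$, and let $\ell>0$ satisfy $b\ell<1$. There are $\theta_1,C_1>0$, depending only on $b$, $\ell$ and a bound for $\|\A\|$, such that
\[
\|Y\|_2\le C_1\|Y+a\A Y\|_2
\]
for all $Y\in L^2(\Omega)$ and all measurable $a\colon\Omega\to[-\theta_1,\ell]$.
\end{lem}
\begin{proof}
Suppose first that $a\ge0$. Put $h=Y+a\A Y$ and $Z=Y-h=-a\A Y$. Then
\[
\ell^{-1}\|Z\|_2^2\le\int a(\A Y)^2=-\langle Z,\A Z\rangle-\langle Z,\A h\rangle\le b\|Z\|_2^2+\|\A\|\,\|Z\|_2\|h\|_2 .
\]
This bounds $Z$, and hence $Y$, in terms of $h$. For general $a$, apply this bound to $a_+$ and absorb the term $\|a_-\A Y\|_2\le\theta_1\|\A\|\|Y\|_2$.
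\end{proof}

\begin{lem}\label{inst}
For $(n,w)\in\K$, the equations $N=\int p(s,S)n\,ds$ and $S=wN+I$ have a unique solution, and $N,S\in\C_b(\Omega)$. For two elements of $\K$, set $d(x)=\|(n_1-n_2)(\cdot,x)\|_1+\|(w_1-w_2)(x,\cdot)\|_2$. Then
\[
|N_1-N_2|(x)+|S_1-S_2|(x)\le C\big(d(x)+\|d\|_2\big).
\]
\end{lem}
\begin{proof}
Let $\mathcal Y=\{Y\in L^2(\Omega):0\le Y\le p_\infty g\}$. The map $Y\mapsto\int p(s,wY+I)n\,ds$ sends $\mathcal Y$ into itself. It is continuous and compact, by \eqref{lip} and the compactness of $w$. Schauder's theorem gives a solution. The function $S$ is continuous because $w$ is, and then so is $N$.

For two solutions, \eqref{lip} gives
\[
N_1-N_2=-a(S_1-S_2)+O(d),\qquad S_1-S_2=w_1(N_1-N_2)+O(d).
\]
Lemma \ref{mono} with $(b,\ell)=(\beta,\Lambda)$ yields $\|N_1-N_2\|_2\le C\|d\|_2$. The second identity then bounds $S_1-S_2$ pointwise, and the first bounds $N_1-N_2$.
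\end{proof}

\begin{proof}[Proof of Theorem \ref{thwp}]
Take $(N,S)$ continuous on $[0,T]\times\Omega$, with $0\le N\le p_\infty g$ and $S\in J$. Let $n$ solve the linear problem with this $S$, and let
\begin{equation}\label{w}
w(t)=e^{-t}w_0+\int_0^te^{-(t-\tau)}\big(\gamma_0N\otimes N+H(N,N)\big)(\tau)\,d\tau,
\end{equation}
where $H(N,N)$ denotes the kernel $H(N(x),N(y))$. Since $\theta\le1$ and $\theta|\Omega|\le\beta$, we have $(n(t),w(t))\in\K$. Lemma \ref{inst} therefore gives a new pair $(\tilde N,\tilde S)$ with the same bounds. By that lemma $\tilde N$ is continuous in time with values in $L^2$, so $\tilde S$ and then $\tilde N$ are jointly continuous.

By \eqref{duh}, \eqref{w} and Lemma \ref{inst}, the map $(N,S)\mapsto(\tilde N,\tilde S)$ has Lipschitz constant $CT$ in the supremum norm. It is a contraction for some $T$ depending only on the structural constants, and we iterate.
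\end{proof}

\section{Stationary states}\label{stat}
\begin{thm}\label{thstat}
System \eqref{sys} has a stationary state $(n^*,N^*,S^*,w^*)$ with mass $g$, which is spatially homogeneous if $g$ and $I$ are constant. Every continuous stationary state with mass $g$ belongs to $\K$.
\end{thm}
Uniqueness will follow from Theorem \ref{main}.
\begin{proof}
For $Y\in\mathcal Y$ and $\nu\in[0,N_\infty]$, let $\psi_Y(\nu)=\int\gamma G(\nu,Y(y))Y(y)\,dy$. Then $|\psi_Y|\le Wp_\infty$ and $-C\theta\le\psi_Y'\le C$. By \eqref{F}, the function
\[
\nu\mapsto\nu-g(x)F\big(I(x)+\psi_Y(\nu)\big)
\]
has difference quotients at least $1-C\theta\ge\frac12$. It is non-positive at $0$ and non-negative at $p_\infty g(x)$. So it has a unique zero $\mathcal T[Y](x)$, which is a Lipschitz function of $g(x)$, $I(x)$ and $\psi_Y\in\C([0,N_\infty])$.

The map $Y\mapsto\psi_Y$ is continuous and has relatively compact range by Ascoli's theorem. Hence $\mathcal T\colon\mathcal Y\to\mathcal Y$ has a fixed point $N^*$. It is continuous, and it is constant if $g$ and $I$ are. We set $w^*=\gamma G(N^*,N^*)$, $S^*=w^*N^*+I$ and $n^*=\mu_{S^*}$.

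Finally, any stationary state satisfies $n\le N\le N_\infty$ and $w=\gamma_0N\otimes N+H(N,N)$, so it lies in $\K$.
\end{proof}

\section{Convergence to equilibrium}\label{conv}
\begin{thm}[Convergence for arbitrary connectivity]\label{main}
Assume \eqref{data}--\eqref{ker} and one of \textup{(A)} and \textup{(B)}. There are $\theta_0,C,\lambda>0$, depending only on the structural constants, such that the following holds if $\theta\le\theta_0$. The stationary state with mass $g$ is unique, and for all $t\ge0$
\begin{multline*}
\|n(t)-n^*\|_{L^\infty_xX}+\|w(t)-w^*\|_\infty+\|N(t)-N^*\|_\infty+\|S(t)-S^*\|_\infty\\
\le Ce^{-\lambda t}\big(\|n_0-n^*\|_{L^\infty_xX}+\|w_0-w^*\|_\infty\big).
\end{multline*}
In particular, let $G(N_1,N_2)=N_1N_2$ and $p=\varphi(s-\kappa S)$, with $\varphi\ge0$ bounded, non-decreasing and not identically zero. Assume \eqref{data}, that $w_0$ is positive semidefinite, and that $\varphi$ is Lipschitz or $n_0$ is bounded. Then the conclusion holds for all $\kappa>0$ and all $\gamma>0$.
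\end{thm}

\begin{rmk}
In case \textup{(B)} with $\kappa=\gamma_0=0$ we have $\theta\le\gamma\|G\|_{W^{1,\infty}}+2\|\partial_Sp\|_\infty$. This recovers \cite[Theorem 7]{ST}, with a threshold that may also depend on bounds for $\partial_sp$ and $w_0$.
\end{rmk}

\begin{rmk}
The lower bound in \eqref{ker} is needed only to construct the solution. If we merely assume $\|w_0\|_\infty\le W$, then \eqref{w} gives $\langle w(t)f,f\rangle\ge-|\Omega|(We^{-t}+\theta)\|f\|_2^2$. So any global solution enters $\K$ after a bounded time, and converges exponentially.
\end{rmk}

For $T>s_*$, we write $\|\cdot\|_T$ for the norm of $L^2(0,T)$ at a fixed $x$. We write $\tn{\cdot}$ for the norm of $L^2((0,T)\times\Omega)$ or $L^2((0,T)\times\Omega^2)$. No constant depends on $T$.

\subsection{The linear case}
In this subsection $S$ is a given function with values in $J$, Lipschitz in time, and $n\ge0$ solves the linear problem with mass $g$. We measure the distance from $n$ to the current stationary profile in two ways:
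\[
z(t,x):=\|n-\mu_{S(t,x)}\|_1,\qquad\zeta(t,x):=\int_{s_*}^\infty\big|n-Ne^{-R(s,S(t,x))}\big|\,ds .
\]
Note that $N=gF(S)+O(z)$. The entropy dissipation controls $\zeta$.

\begin{lem}[Entropy inequality]\label{ent}
Fix $x$ and write $S'=\partial_tS$. Then
\begin{align*}
c\|\zeta\|_T^2+\kappa\int_0^T(N-N^*)S'\,dt\le{}&C\big(z(0)^2+|S(0)-S^*|^2\big)+Cz(0)\int_0^Te^{-\lambda_0t}|S'|\,dt\\
&+C\theta\big(\|z\|_T^2+\|S-S^*\|_T^2+\|S'\|_T^2\big).
\end{align*}
\end{lem}
\begin{proof}
We may assume $g(x)>0$. As $n_0$ need not have finite entropy, we split $n=m+r$, where $m$ solves the same linear problem with $m(0)=\mu_{S(0)}$. Let $M=\int pm\,ds$. By Lemma \ref{doeblin},
\begin{equation}\label{r}
\|r(t)\|_1+|N(t)-M(t)|\le Ce^{-\lambda_0t}z(0).
\end{equation}
The method of characteristics gives $0<m\le Ce^{-p_*s}$. Define
\[
V(t):=\int m\log\frac m{\mu_S}\,ds=\int m\log m\,ds+\int Rm\,ds-g\log(gF(S)),
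\]
where $p$, $R$ and $\mu_S$ are evaluated at $S(t)$. Then $V\ge0$ and $V(0)=0$.

The three terms are absolutely continuous in time. For the first, we integrate along characteristics. For the second, we use the locally Lipschitz test function $R(s,S(t))$ in the equation. The exponential bound on $m$ justifies both operations, and we find
\begin{align*}
\frac d{dt}\int m\log m&=M\log M-M-\int pm\log m,\\
\frac d{dt}\int Rm&=M-\int pRm+S'\int\partial_SR\;m,\\
\frac d{dt}\,g\log F(S)&=S'\int\partial_SR\;\mu_S .
\end{align*}
Set $\tilde m=Me^{-R}$ and $D=\int pm\log(m/\tilde m)\,ds$. Since $m$ and $\mu_S$ have the same mass, \eqref{dR} gives
\begin{equation}\label{V}
V'=-D-\kappa\big(M-gF(S)\big)S'+S'\int\Theta\,(m-\mu_S)\,ds .
\end{equation}
Because $\int p\tilde m=M=\int pm$, we have
\[
D=\int p\Big(m\log\frac m{\tilde m}-m+\tilde m\Big)ds\ge\frac{p_*}2\int_{s_*}^\infty\frac{(m-\tilde m)^2}{m+\tilde m}\,ds .
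\]
The Cauchy--Schwarz inequality then gives $\int_{s_*}^\infty(1+s)|m-\tilde m|\,ds\le C\sqrt D$. Moreover $\tilde m-\mu_S=(M-gF(S))e^{-R}$ and $|M-gF(S)|\le p_\infty\|m-\mu_S\|_1$. It follows that
\begin{equation}\label{D}
\zeta\le C\big(\sqrt D+\|r\|_1\big),\qquad\int s|m-\mu_S|\,ds\le C\big(\sqrt D+z+\|r\|_1\big).
\end{equation}

Let $U$ be the convex function on $J$ with $U(S^*)=U'(S^*)=0$ and $U''=g\max\{-F',0\}$. By \eqref{F},
\[
0\le U(S)\le C|S-S^*|^2,\qquad U'(S)=N^*-gF(S)+O(\theta|S-S^*|).
\]
We add $\kappa\frac d{dt}U(S)$ to \eqref{V} and use \eqref{D}. This gives
\[
\frac d{dt}\big(V+\kappa U(S)\big)+D+\kappa(N-N^*)S'\le C|S'|\Big(\|r\|_1+\theta\big(\sqrt D+z+|S-S^*|\big)\Big).
\]
Now use $C\theta|S'|\sqrt D\le\frac12D+C\theta|S'|^2$, integrate over $(0,T)$, and apply \eqref{r} and the first bound in \eqref{D}.
\end{proof}

The quantity $\zeta$ does not see the neurons with $s<s_*$. We recover them by observing the solution during a time $s_*$.

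\begin{lem}\label{obs}
\textup{(i)} For each $x$ we have $\|z\|_{L^2(s_*,T)}\le C(\|\zeta\|_T+\|\partial_tS\|_T)$.

\textup{(ii)} Suppose that $S=I+vN+E$, where $v(t)$ is a positive semidefinite kernel with $|v|\le W$, and $v,E$ are Lipschitz in time. Then
\[
\|z\|_{L^2((s_*,T)\times\Omega)}\le C\big(\tn\zeta+\tn{\partial_tv}+\tn{\partial_tE}\big).
\]
\end{lem}
\begin{proof}
Fix $t$ and $x$. For $0\le h\le s_*$, write $\Delta_hf=f(t+h)-f(t)$ and $\omega_h=|\Delta_hN|+|\Delta_hS|$. Following the neurons which have $s>s_*$ at time $t$, we get
\[
\int_{s_*+h}^\infty n(t+h)\,ds-\int_{s_*}^\infty n(t)\,ds=-\int_0^h\!\!\int_{s_*+\tau}^\infty(pn)(t+\tau)\,ds\,d\tau .
\]
We replace $n$ by $Ne^{-R}$ in each term. With $A_h(S):=\int_{s_*+h}^\infty e^{-R(s,S)}ds$, this gives
\[
N(t+h)A_h(S(t+h))-N(t)A_0(S(t))=-\int_0^hN(t+\tau)e^{-R(s_*+\tau,S(t+\tau))}d\tau+O(Z_h),
\]
where $Z_h=\zeta(t)+\zeta(t+h)+\int_0^h\zeta(t+\tau)d\tau$. Next we subtract the identity
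\[
N(t)A_h(S(t))-N(t)A_0(S(t))=-\int_0^hN(t)e^{-R(s_*+\tau,S(t))}d\tau
\]
and divide by $A_h(S(t))\ge c$. Since $-C\theta\le A_h'\le C$ by \eqref{dR}, we obtain
\begin{equation}\label{o1}
\Delta_hN+a\,\Delta_hS=O\Big(Z_h+\int_0^h\omega_\tau\,d\tau\Big),\qquad a\in[-C\theta,C].
\end{equation}

Now consider the function $(\tau,s)\mapsto n(t+\tau,s)-N(t)e^{-R(s,S(t))}$. It solves the transport equation with absorption $p(s,S(t+\tau))$, boundary value $\Delta_\tau N$, and a source whose $L^1_s$ norm is $O(\Delta_\tau S)$. At $\tau=s_*$, all characteristics with $s<s_*$ come from the boundary. Its $L^1(0,s_*)$ norm at that time is therefore $O(\int_0^{s_*}\omega_\tau d\tau)$. Also $z\le2\|n-Ne^{-R}\|_1$, because $\mu_S$ is the multiple of $e^{-R}$ with the same mass as $n$. Hence
\begin{equation}\label{o2}
z(t+s_*)\le C\Big(\zeta(t+s_*)+\omega_{s_*}+\int_0^{s_*}\omega_\tau\,d\tau\Big).
\end{equation}

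For (ii), insert $\Delta_hS=v(t+h)\Delta_hN+(\Delta_hv)N(t)+\Delta_hE$ into \eqref{o1} and apply Lemma \ref{mono} with $b=0$. The norm $\bar\omega(h)$ of $\omega_h$ in $L^2((0,T-s_*)\times\Omega)$ then satisfies
\[
\bar\omega(h)\le C\Big(\tn\zeta+\tn{\partial_tv}+\tn{\partial_tE}+\int_0^h\bar\omega(\tau)\,d\tau\Big).
\]
Gronwall's lemma in $h$ and \eqref{o2} give (ii). For (i), take norms in $t$ only, bound the norm of $\Delta_hS$ by $s_*\|\partial_tS\|_T$ in \eqref{o1}, and conclude in the same way.
\end{proof}

\subsection{The non-linear case}
Let $(n,N,S,w)$ solve \eqref{sys}. Write $\delta n=n-n^*$, and similarly for the other unknowns. Define
\[
d(t,x):=\|\delta n(t,\cdot,x)\|_X+\|\delta w(t,x,\cdot)\|_2,\qquad\rho(t,x):=d(t,x)+\|d(t)\|_2 .
\]
Let $\rho_1$ be the same quantity with $L^1_s$ in place of $X$. We have $\rho_1\le\rho\le C$. Also $\|\rho(t)\|_2\le C\rho(t,x)$ for every $x$, and likewise for $\rho_1$.

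\begin{lem}\label{apr}
The following estimates hold at every $x$.
\begin{itemize}
\item[\textup{(a)}] $|\delta N|+|\delta S|+z+\|\partial_tw(t,x,\cdot)\|_2\le C\rho_1$.
\item[\textup{(b)}] $\rho(t+h)\le C\rho(t)$ for $0\le h\le s_*$.
\item[\textup{(c)}] $\|\rho\|_T\le C\big(\rho(0)+\|z\|_T+\|\delta N\|_T+\tn z+\tn{\delta N}\big)$.
\item[\textup{(d)}] $N$ and $S$ are Lipschitz in time, and $|\partial_tN|+|\partial_tS|\le C\rho$ for almost every $t$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows from Lemma \ref{inst}, \eqref{F} and the equation for $w$. Together with \eqref{duh} and Gronwall's lemma, it gives
\begin{equation}\label{gr}
\rho_1(t+h)\le e^{Ch}\rho_1(t).
\end{equation}
We claim that
\begin{equation}\label{inf}
\rho(t)\le C\Big(\rho_1(t)+e^{-p_*t}\rho(0)+\int_0^te^{-p_*(t-\tau)}\rho_1(\tau)\,d\tau\Big).
\end{equation}
Only case (A) needs a proof. We have
\begin{equation}\label{dn}
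(\partial_t+\partial_s)\delta n+p(s,S)\delta n=-\big(p(s,S)-p(s,S^*)\big)n^* .
\end{equation}
Consider the characteristic which ends at $(t,s)$ and starts at time $t_0=(t-s)_+$. Along it, the damping between times $\tau$ and $t$ is $O(e^{-p_*(t-\tau)})$, and $n^*=O(e^{-p_*(\tau-t_0)})$. With $\eta=\sup_{[t_0,t]}|\delta S|$, the integral of $|p(\cdot,S)-p(\cdot,S^*)|$ along it is at most
\[
\int_\R\big(\varphi(\sigma+\kappa\eta)-\varphi(\sigma-\kappa\eta)\big)d\sigma\le2\kappa p_\infty\eta .
\]
The starting value of $\delta n$ is $\delta N(t_0)$ or $\delta n(0,s-t)$. Hence, by (a),
\[
\|\delta n(t)\|_{L^\infty_s}\le Ce^{-p_*t}\|\delta n(0)\|_{L^\infty_s}+C\sup_{\tau\le t}e^{-p_*(t-\tau)}\rho_1(\tau).
\]
By \eqref{gr}, $\rho_1(\tau)$ is bounded by $C\rho_1(0)$ if $\tau\le1$, and by $C\int_{\tau-1}^\tau\rho_1$ otherwise. Adding the resulting bound and its $L^2(\Omega)$ norm proves \eqref{inf}.

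Part (b) follows from \eqref{gr} and \eqref{inf}, with $t$ taken as the initial time. For (c) we use
\[
\|\delta w(t,x,\cdot)\|_2\le e^{-t}\rho(0,x)+C\int_0^te^{-(t-\tau)}\big(|\delta N(\tau,x)|+\|\delta N(\tau)\|_2\big)d\tau,
\]
together with $\delta S=w\,\delta N+\delta w\,N^*$ and $\|\delta n\|_1\le z+C|\delta S|$. By Young's convolution inequality these give (c) for $\rho_1$, and \eqref{inf} gives it for $\rho$.

For (d), fix $t$ and test \eqref{dn} on $(t,t+h)$ against $\psi=p(\cdot,S(t,x))$. In case (B) we have $\|\psi'\|_\infty\le B$. In case (A) we mollify $\psi$, use $\|\psi'\|_1\le p_\infty$ and pass to the limit. In both cases $\int\psi\,\Delta_hn\,ds=O(\int_t^{t+h}\rho)$. By \eqref{lip} and (a),
\[
\Delta_hN=-a\,\Delta_hS+O\Big(\int_t^{t+h}\rho\Big),\qquad\Delta_hS=w(t+h)\Delta_hN+O\Big(\int_t^{t+h}\rho\Big),
\]
with $a\in[-C\theta,\Lambda]$. As in Lemma \ref{inst}, we deduce $|\Delta_hN|+|\Delta_hS|\le C\int_t^{t+h}\rho$.
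\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\gamma_0=k\kappa$ with $k>0$, taking $k=1$ if $\kappa=\gamma_0=0$. We multiply the inequality of Lemma \ref{ent} by $k$ and use Lemma \ref{apr}. At each $x$ this gives
\begin{equation}\label{key}
c\|\zeta\|_T^2+\gamma_0\int_0^T\delta N\,\partial_tS\,dt\le C\mathcal R(x),\qquad\mathcal R:=\rho(0)^2+\rho(0)\|\rho\|_T+\theta\|\rho\|_T^2 .
\end{equation}
Note that $\int_\Omega\mathcal R\le\bar{\mathcal R}:=\|\rho(0)\|_2^2+\|\rho(0)\|_2\tn\rho+\theta\tn\rho^2$.

\medskip\noindent\emph{Step 1: the energy of the kernel.} Let $v^*=\gamma_0N^*\otimes N^*$ and $H^*=H(N^*,N^*)$. Define $v$ and $u$ by
\[
\partial_tv=-v+\gamma_0N\otimes N,\quad v(0)=v^*,\qquad u:=w-v-H^* .
\]
The kernel $v$ is symmetric, positive semidefinite and bounded by $W$. We have $S=I+vN+E$ with $E=(u+H^*)N$.

The remainder satisfies $u(0)=\delta w(0)$ and $\partial_tu=-u+H(N,N)-H^*$. Moreover $\partial_tE=(\partial_tu)N+u\,\partial_tN+H^*\partial_tN$, and $\|\partial_tN\|_2\le C\min\{1,\|\rho\|_2\}$. Therefore
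\begin{equation}\label{E}
\tn u+\tn{\partial_tu}+\tn{\partial_tE}\le C\big(\|\rho(0)\|_2+\theta\tn\rho\big).
\end{equation}
By the symmetry of $v$,
\[
\langle\delta N,\partial_t(vN)\rangle=\frac12\frac d{dt}\langle v\,\delta N,\delta N\rangle+\frac12\langle\partial_tv,\,N\otimes N-N^*\otimes N^*\rangle .
\]
Since $\gamma_0(N\otimes N-N^*\otimes N^*)=\partial_tv+v-v^*$, we obtain
\begin{equation}\label{hebb}
\gamma_0\langle\delta N,\partial_t(vN)\rangle=\frac d{dt}\Big(\frac{\gamma_0}2\langle v\,\delta N,\delta N\rangle+\frac14\|v-v^*\|_2^2\Big)+\frac12\|\partial_tv\|_2^2 .
\end{equation}
The quantity in parentheses is non-negative, and it is $O(\|\rho(0)\|_2^2)$ at $t=0$. By \eqref{E}, $\int_0^T\langle\delta N,\partial_tE\rangle\,dt=O(\bar{\mathcal R})$. Integrating \eqref{key} over $\Omega$ thus gives $\tn\zeta^2+\tn{\partial_tv}^2\le C\bar{\mathcal R}$. We use Lemma \ref{obs}(ii) on $(s_*,T)$ and Lemma \ref{apr}(a),(b) on $(0,s_*)$ to conclude that
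\begin{equation}\label{z}
\tn z^2+\tn{\partial_tv}^2\le C\bar{\mathcal R}.
\end{equation}

\noindent\emph{Step 2: an estimate in $L^2(\Omega)$.} Substituting $v=\gamma_0N\otimes N-\partial_tv$ in the formula for $S$ gives
\[
\delta S=\gamma_0\big(\|N\|_2^2N-\|N^*\|_2^2N^*\big)-(\partial_tv)N+uN+H^*\delta N .
\]
The first term equals $\A\,\delta N$, where
\[
\A=\gamma_0\int_0^1\big(\|N_\sigma\|_2^2\,\mathrm{Id}+2N_\sigma\otimes N_\sigma\big)d\sigma,\qquad N_\sigma=N^*+\sigma\,\delta N .
\]
This operator is bounded and positive semidefinite. On the other hand, \eqref{F} gives
\begin{equation}\label{static}
\delta N=-a\,\delta S+O(z),\qquad a\in[-C\theta,C].
\end{equation}
By Lemma \ref{mono}, $\|\delta N\|_2\le C(\|z\|_2+\|\partial_tv\|_2+\|u\|_2+\theta\|\rho\|_2)$. With \eqref{E} and \eqref{z}, this gives $\tn{\delta N}^2\le C\bar{\mathcal R}$. Lemma \ref{apr}(c) then gives $\tn\rho^2\le C\bar{\mathcal R}$. If $\theta_0$ is small, we can absorb the terms containing $\tn\rho$, and we get
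\begin{equation}\label{L2}
\tn\rho\le C\|\rho(0)\|_2\le C\rho(0,x)\qquad\text{for every }x.
\end{equation}

\noindent\emph{Step 3: an estimate at each position.} Through learning, each position acts on itself with a gain that is not small. So a second use of \eqref{key} is needed. The equations give
\[
\partial_tS+S-I=\int_\Omega\gamma G(N(t,x),N(t,y))N(t,y)\,dy+w\,\partial_tN .
\]
Subtracting the stationary identity, we find
\begin{equation}\label{loc}
\partial_tS+\delta S=K\,\delta N+f,\qquad K:=\gamma_0\|N^*\|_2^2,\qquad|f|\le C\big(\|\rho(t)\|_2+\theta\rho\big).
\end{equation}
By \eqref{L2}, $\|f\|_T^2\le C\mathcal R(x)$. From \eqref{loc},
\[
K\,\delta N\,\partial_tS\ge\tfrac12|\partial_tS|^2+\tfrac12\partial_t|\delta S|^2-\tfrac12f^2 .
\]
We have $c\le\|N^*\|_2^2\le C$ by \eqref{F} and $\int g=1$. Multiplying \eqref{key} by $\|N^*\|_2^2$ therefore gives $\|\zeta\|_T^2+\|\partial_tS\|_T^2\le C\mathcal R(x)$. By Lemma \ref{obs}(i) and Lemma \ref{apr}(a),(b), we also get $\|z\|_T^2\le C\mathcal R(x)$.

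Next, \eqref{static} and \eqref{loc} give $(1+aK)\delta N=O(z+|f|+|\partial_tS|)$, and $1+aK\ge\frac12$. Hence $\|\delta N\|_T^2\le C\mathcal R(x)$. Lemma \ref{apr}(c) and \eqref{L2} now yield $\|\rho\|_T^2\le C\mathcal R(x)$. For $\theta_0$ small this implies $\|\rho\|_T\le C\rho(0,x)$.

\medskip\noindent\emph{Step 4: exponential decay.} Let $T\to\infty$. Since $\K$ is invariant, any time may be taken as the initial time, so
\[
Q(t):=\int_t^\infty\rho(\tau,x)^2d\tau\le C\rho(t,x)^2\qquad\text{for all }t\ge0 .
\]
Thus $Q'\le-2\lambda Q$ almost everywhere, and $Q(t)\le Ce^{-2\lambda t}\rho(0,x)^2$. We may take $\lambda<1$. By Lemma \ref{apr}(b), $\rho(t+s_*,x)^2\le CQ(t)$, and hence $\rho(t,x)\le Ce^{-\lambda t}\rho(0,x)$ for all $t$ and $x$.

This proves the estimate for $n$, $N$ and $S$. The estimate for $\|\delta w\|_\infty$ follows from \eqref{w}. Applying the result to any other stationary state, which lies in $\K$, proves uniqueness.

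For the last assertion take $\gamma_0=\gamma$, so that $\theta=0$. Choose $W$, $B$ and $\Lambda$ large enough, and $\beta=1/(2\Lambda)$. Condition \eqref{lb} holds because $J$ is bounded.
\end{proof}

\section{Slow learning dynamics}\label{sl}
In this section $G(N_1,N_2)=N_1N_2$, and $\gamma=\gamma_0>0$ is arbitrary. We assume \eqref{data}, \eqref{lb} and $w_0\in\mathcal W$, where $\mathcal W$ is the set of symmetric positive semidefinite kernels in $\C_b(\Omega^2)$ bounded by $W$.

For $0<\varepsilon\le1$, let $(n^\varepsilon,N^\varepsilon,S^\varepsilon,w^\varepsilon)$ solve \eqref{sys} with $\partial_tn$ replaced by $\varepsilon\partial_tn$. The formal limit as $\varepsilon\to0$ is
\begin{equation}\label{lim}
\bar n=\mu_{\bar S},\qquad\bar N=gF(\bar S),\qquad\bar S=\bar w\bar N+I,\qquad\partial_t\bar w=-\bar w+\gamma\bar N\otimes\bar N,\qquad\bar w(0)=w_0 .
\end{equation}
For this system inhibition is enough, and no condition on $\theta$ is needed.

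\begin{thm}[Long term behavior of the limit system]\label{thlim}
Let $p$ be non-increasing in $S$, and either Lipschitz or of the form in \textup{(A)}. Then \eqref{lim} has a unique solution, \eqref{sys} has a unique stationary state with mass $g$, and
\[
\|\bar w(t)-w^*\|_2\le e^{-t}\|w_0-w^*\|_2 .
\]
\end{thm}
\begin{proof}
The function $F$ is Lipschitz and non-increasing. The proof of Lemma \ref{inst}, with $b=0$ in Lemma \ref{mono}, shows that $N=gF(wN+I)$ has a unique solution $\mathcal N(w)$ for each $w\in\mathcal W$. It also shows that $\mathcal N$ is Lipschitz for the $L^2$ norms and for the supremum norms. The map $w\mapsto\gamma\mathcal N(w)\otimes\mathcal N(w)$ sends the closed convex set $\mathcal W$ into itself. So Picard iteration in \eqref{w} gives a unique global solution. The proof of Theorem \ref{thstat} gives a stationary state, since $F'\le0$ and $H=0$.

Let $w_1,w_2\in\mathcal W$, $N_i=\mathcal N(w_i)$, $S_i=w_iN_i+I$ and $Y=N_1-N_2$. By symmetry of the kernels,
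\begin{equation}\label{contr}
\langle w_1-w_2,\,N_1\otimes N_1-N_2\otimes N_2\rangle=2\langle S_1-S_2,Y\rangle-\langle(w_1+w_2)Y,Y\rangle\le0 .
\end{equation}
Hence any two solutions satisfy $\frac d{dt}\|w_1-w_2\|_2^2\le-2\|w_1-w_2\|_2^2$. This gives the decay estimate. It also gives uniqueness, because \eqref{sys} and \eqref{lim} have the same stationary states.
\end{proof}

The convergence result \cite[Theorem 11]{ST} assumes weak interconnections, $p\ge p_*>0$ and $n_0\in W^{1,1}$, and it concerns bounded time intervals. For the reference model with a stationary input, all these restrictions can be removed.

\begin{thm}[Convergence as $\varepsilon\to0$]\label{slow}
Let $p=\varphi(s-\kappa S)$, with $\kappa>0$ and $\varphi$ bounded and non-decreasing. Assume that $\varphi$ is Lipschitz or that $n_0$ is bounded. Then, with $C$ independent of $\varepsilon$,
\[
\sup_{t\ge0}\|w^\varepsilon-\bar w\|_2^2+\int_0^\infty\Big(\|n^\varepsilon-\bar n\|_{L^2_xL^1_s}^2+\|N^\varepsilon-\bar N\|_2^2+\|S^\varepsilon-\bar S\|_2^2\Big)dt\le C\varepsilon .
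\]
\end{thm}
\begin{proof}
In the time variable $\tau=t/\varepsilon$ we obtain \eqref{sys} with $\theta=0$, except that the right-hand side of the equation for $w$ is multiplied by $\varepsilon\le1$. The proofs of Theorem \ref{thwp} and of Lemma \ref{apr}(a),(d) apply with constants independent of $\varepsilon$. So $|\partial_\tau S^\varepsilon|\le C$, and the right-hand side in Lemma \ref{ent} is bounded by $C$.

Identity \eqref{hebb} holds with $v=w^\varepsilon$, its last term being now $\frac1{2\varepsilon}\|\partial_\tau w^\varepsilon\|_2^2$. As in Step 1 above, we get $\int_0^\infty(\|\zeta\|_2^2+\|\partial_\tau w^\varepsilon\|_2^2)\,d\tau\le C$. We apply Lemma \ref{obs}(ii) with $E=0$, use $z\le C$ for $\tau\le s_*$, and return to the variable $t$. This gives
\[
\int_0^\infty\|z\|_2^2\,dt\le C\varepsilon .
\]
Since $N^\varepsilon=gF(w^\varepsilon N^\varepsilon+I)+O(z)$, Lemma \ref{mono} gives $\|N^\varepsilon-\mathcal N(w^\varepsilon)\|_2\le C\|z\|_2$. By \eqref{contr} and Young's inequality,
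\[
\frac d{dt}\|w^\varepsilon-\bar w\|_2^2\le-\|w^\varepsilon-\bar w\|_2^2+C\|z\|_2^2 .
\]
Thus both the supremum and the time integral of $\|w^\varepsilon-\bar w\|_2^2$ are $O(\varepsilon)$. The three remaining differences are bounded by $C(\|z\|_2+\|w^\varepsilon-\bar w\|_2)$, by the Lipschitz continuity of $\mathcal N$ and \eqref{F}.
\end{proof}

\section{Travelling waves for other inhibitory rates}\label{tw}
We now show that, in Theorem \ref{main}, the condition on $\partial_Sp+\kappa\partial_sp$ cannot simply be dropped.

\begin{thm}[Inhibition does not force convergence]\label{wave}
Let $\Omega=(0,1)$, $g\equiv1$ and $G(N_1,N_2)=N_1N_2$. For every $\gamma>0$ and every constant $I$, there is a smooth rate $p\in W^{1,\infty}$ with
\[
\inf p>0,\qquad\partial_sp>0,\qquad\partial_Sp\le0,
\]
for which \eqref{sys} has a time-periodic solution with $N(t,x)=\nu(t+x)$. Here $\nu$ is $1$-periodic and not constant. The kernel of this solution is positive, symmetric and positive semidefinite.
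\end{thm}

The proof is a bifurcation argument in the manner of Crandall and Rabinowitz \cite{CR}. We keep the period fixed and use two coefficients of $p$ as parameters. For a bounded non-decreasing rate $q(s)\ge0$, not identically zero, and for $k\in\mathbb Z$, put
\[
\Sigma(s)=e^{-\int_0^sq},\qquad L_k(a)=\int_0^\infty e^{-2\pi ik\tau}\frac{\Sigma(a+\tau)}{\Sigma(a)}\,d\tau .
\]

\begin{lem}\label{res}
There exist a smooth $q\in W^{1,\infty}$ with $q(0)>0$ and $q'>0$, probability densities $b_1,b_2\in\C^\infty_c(0,1)$, and $\alpha^0\in(0,\infty)^2$ with the following properties. Set $\chi_{k,j}=\int b_j(a)L_k(a)\,da/L_k(0)$. Then $\chi_{1,1}$ and $\chi_{1,2}$ are linearly independent over $\R$, and for $k\ne0$
\[
1+2\pi ik+\alpha^0_1\chi_{k,1}+\alpha_2^0\chi_{k,2}=0\quad\Longleftrightarrow\quad k=\pm1 .
\]
\end{lem}
\begin{proof}
Let $f_a(\tau)=q(a+\tau)\Sigma(a+\tau)/\Sigma(a)$, which is a probability density, and let $\hat f_a(k)=\int_0^\infty e^{-2\pi ik\tau}f_a\,d\tau$. For $k\ne0$, integration by parts gives $2\pi ikL_k(a)=1-\hat f_a(k)\ne0$. Hence
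\[
\frac{L_k(a)}{L_k(0)}=\frac{1-\hat f_a(k)}{1-\hat f_0(k)} .
\]
Take first $q^0=2\pi\sqrt3\,\one_{\{s>1\}}$. For $0\le a\le1$ we have
\[
\hat f_a(k)=e^{2\pi ika}\frac{\sqrt3}{\sqrt3+ik}.
\]
The arguments of $1-\hat f_a(1)$ at $a=0,\frac16,\frac1{12}$ are $\frac\pi3,-\frac\pi3,0$. So $L_1(a)/L_1(0)$ has argument $-\frac{2\pi}3$ at $a_1=\frac16$ and $-\frac\pi3$ at $a_2=\frac1{12}$. The argument of $-(1+2\pi i)$ lies strictly between these two values, because $2\pi>\sqrt3$. For $|k|\ge2$ we have $|\hat f_a(k)|\le\sqrt{3/7}<1/\sqrt2$.

Now take $q(s)=2\pi\sqrt3/(1+e^{-l(s-1)})$ with $l$ large, and $b_j$ concentrated near $a_j$. With $\eta=\|q-q^0\|_1$, the density $f_a$ changes by at most $\eta+e^\eta-1$ in $L^1$. So $\hat f_a(k)$ changes little, uniformly in $a$ and $k$, and the strict inequalities above persist. Thus $\chi_{1,1}$ and $\chi_{1,2}$ are independent, and $-(1+2\pi i)=\alpha_1^0\chi_{1,1}+\alpha_2^0\chi_{1,2}$ with $\alpha^0_j>0$. The case $k=-1$ follows by conjugation.

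For $|k|\ge2$ and $0\le a\le1$, the numbers $1-\hat f_a(k)$ have arguments in $(-\frac\pi4,\frac\pi4)$. Hence $\operatorname{Re}\chi_{k,j}>0$, and the expression in the statement does not vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wave}]
Let $N^*=1/\int\Sigma$ and $S^*=I+\gamma(N^*)^3$. For $\alpha$ near $\alpha^0$, set
\[
b_\alpha=\frac{\alpha_1b_1+\alpha_2b_2}{\gamma(N^*)^3\,\Sigma}\ge0 .
\]
We work first with the rate $q(s)-b_\alpha(s)(S-S^*)$ and truncate it at the end. Let $\mathcal P$ be the space of real continuous $1$-periodic functions of $\xi=t+x$. We look for $S=S^*+u(\xi)$ and $N=\nu(\xi)$ with $u,\nu\in\mathcal P$.

\medskip\noindent\emph{Step 1: the activity as a function of $u$.} The transport equation with boundary value $\nu$ is solved by
\[
n(\xi,s)=\nu(\xi-s)\,\Sigma(s)\exp\Big(\int_0^sb_\alpha(a)u(\xi-s+a)\,da\Big).
\]
It satisfies $\frac d{d\xi}\int n\,ds=\nu-\int pn\,ds$, so the right-hand side has mean zero. Therefore the renewal condition and the condition $\int n\,ds\equiv1$ are together equivalent to
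\[
\nu-\int_0^\infty pn\,ds+\int_0^1\!\!\int_0^\infty n\,ds\,d\xi-1=0 .
\]
The left-hand side is a smooth function of $(\nu,u,\alpha)$ with values in $\mathcal P$, since $b_\alpha$ has compact support. It vanishes at $(N^*,0,\alpha)$. Its derivative in $\nu$ there is the identity plus a compact operator. The Fourier multipliers of this derivative are $1-\hat f_0(k)$ for $k\ne0$ and $1/N^*$ for $k=0$, so it is invertible.

We obtain a smooth solution $\nu[u,\alpha]>0$ near $(0,\alpha^0)$, with $\nu[0,\alpha]=N^*$. Differentiating $\int n\,ds=1$ shows that $D_u\nu[0,\alpha]$ has the multipliers
\[
-\frac{N^*}{L_k(0)}\int b_\alpha(a)\Sigma(a)L_k(a)\,da=-\frac{\alpha\cdot\chi_k}{\gamma(N^*)^2},\qquad\chi_k:=(\chi_{k,1},\chi_{k,2}).
\]

\noindent\emph{Step 2: the equation for $u$.} The learning equation is solved by
\[
w(t,x,y)=\gamma\int_0^\infty e^{-\tau}\nu(t+x-\tau)\,\nu(t+y-\tau)\,d\tau,
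\]
and this kernel has the stated properties. The equation $S=wN+I$ becomes
\[
\Psi(u,\alpha):=u+\gamma(N^*)^3-\gamma\int_0^\infty e^{-\tau}\nu(\cdot-\tau)\int_0^1\nu(y-\tau)\nu(y)\,dy\,d\tau=0,
\]
with $\nu=\nu[u,\alpha]$. We have $\Psi(0,\alpha)=0$. The operator $D_u\Psi(0,\alpha)$ is the identity plus a compact operator, with multipliers
\[
1+\frac{\alpha\cdot\chi_k}{1+2\pi ik}\quad(k\ne0),\qquad1+3\,\alpha\cdot\chi_0>0\quad(k=0).
\]
Let $\mathcal P_0\subset\mathcal P$ consist of the functions whose Fourier coefficients of order $\pm1$ vanish. By Lemma \ref{res}, $D_u\Psi(0,\alpha^0)$ annihilates $\cos2\pi\xi$ and restricts to an isomorphism of $\mathcal P_0$. The map
\[
(\eta,h,\alpha)\mapsto\eta^{-1}\Psi\big(\eta(\cos2\pi\xi+h),\alpha\big),\qquad h\in\mathcal P_0,
\]
extends smoothly to $\eta=0$ and vanishes at $(0,0,\alpha^0)$. At that point its derivative in $h$ is the above isomorphism. Its derivative in $\alpha$ is
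\[
\dot\alpha\mapsto\operatorname{Re}\Big(\frac{\dot\alpha\cdot\chi_1}{1+2\pi i}\,e^{2\pi i\xi}\Big),
\]
which by Lemma \ref{res} is an isomorphism onto the span of $\cos2\pi\xi$ and $\sin2\pi\xi$.

The implicit function theorem gives, for small $\eta\ne0$, a non-constant $u$ of size $O(\eta)$ and $\alpha$ near $\alpha^0$ with $\Psi(u,\alpha)=0$. The function $\nu$ is not constant, since otherwise this equation would make $u$ constant.

\medskip\noindent\emph{Step 3: truncation.} Let $p(s,S)=q(s)-b_\alpha(s)\psi(S-S^*)$, where $\psi\in W^{1,\infty}$ is smooth, non-decreasing and equal to the identity near $0$. Choose $\|\psi\|_\infty$ so small that $p\ge q(0)/2$ and $\partial_sp>0$ for all $\alpha$ near $\alpha^0$. Then choose $\eta$ so small that $\psi(u)=u$.
\end{proof}

\section{Perspectives}
For the rate of Theorem \ref{wave}, Theorem \ref{thlim} shows that the stationary state is unique and attracts all solutions of the limit system starting in $\mathcal W$. The oscillation is therefore invisible in the slow learning limit. We have not studied its stability.

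Several strongly connected cases are not covered by Theorem \ref{main}. They include the rates $p_\infty\one_{\{s>\sigma(S)\}}$ with $\sigma$ not affine, strongly excitatory rates, and learning rules far from the Hebbian one, such as the rule used in the inhomogeneous simulations of \cite{ST}. The Cauchy problem for large indefinite initial kernels and the dependence of $\lambda$ on $\gamma$ also remain to be understood.

\begin{thebibliography}{99}
\bibitem{An} D. Angeli. Systems with counterclockwise input-output dynamics. \emph{IEEE Trans. Automat. Control} 51, 2006.
\bibitem{CCT1} M. J. C\'aceres, J. A. Ca\~nizo and N. Torres. Comparison principles and asymptotic behavior of delayed age-structured neuron models. arXiv:2502.13553.
\bibitem{CCT2} M. J. C\'aceres, J. A. Ca\~nizo and N. Torres. On the local stability of the elapsed-time model in terms of the transmission delay and interconnection strength. arXiv:2504.17358.
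\bibitem{CY} J. A. Ca\~nizo and H. Yolda\c{s}. Asymptotic behaviour of neuron population models structured by elapsed-time. \emph{Nonlinearity} 32, 2019.
\bibitem{CR} M. G. Crandall and P. H. Rabinowitz. The Hopf bifurcation theorem in infinite dimensions. \emph{Arch. Rational Mech. Anal.} 67, 1977.
\bibitem{Da} R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.} 32, 1970.
\bibitem{DH} D. W. Dong and J. J. Hopfield. Dynamic properties of neural networks with adapting synapses. \emph{Network} 3, 1992.
\bibitem{DT} G. Dumont and C. O. Tarniceriu. Pattern formation in a spiking neural-field of renewal neurons. arXiv:2406.01167.
\bibitem{GFB} M. N. Galtier, O. D. Faugeras and P. C. Bressloff. Hebbian learning of recurrent connections: a geometrical perspective. arXiv:1102.0166.
\bibitem{MMP} P. Michel, S. Mischler and B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.} 84, 2005.
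\bibitem{MQW} S. Mischler, C. Qui\~ninao and Q. Weng. Weak and strong connectivity regimes for a general time elapsed neuron network model. arXiv:1802.02893.
\bibitem{PPS} K. Pakdaman, B. Perthame and D. Salort. Dynamics of a structured neuron population. \emph{Nonlinearity} 23, 2010.
\bibitem{PRS} B. Perthame, C. Rieutord and D. Salort. Strongly nonlinear age structured equation, time-elapsed model and large delays. arXiv:2503.09157.
\bibitem{ST} D. Salort and N. Torres. Dynamics of neural networks with elapsed time model and learning processes. arXiv:2003.13247.
\bibitem{TCPS} N. Torres, M. J. C\'aceres, B. Perthame and D. Salort. An elapsed time model for strongly coupled inhibitory and excitatory neural networks. \emph{Physica D} 425, 132977, 2021.
\end{thebibliography}

\end{document}
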